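# A Compactness Proof of Well-Definedness for Bounded Term-Size Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the distribution semantics, the probability of a query reduces to a finite sum when the query has a finite covering set of finite explanations. Riguzzi and Swift's well-definedness theorem states that every ground atom has such a set in any Logic Program with Annotated Disjunctions (LPAD) that is sound and has the bounded term-size property.

We give a short, self-contained proof of this theorem. Under its two hypotheses, the model of each world is fixed by finitely many of that world's choices, and compactness does the rest. The proof needs no size bound common to all worlds, and it allows negation and unsafe clauses throughout. It also covers bounded term-size queries to sound LPADs. An example shows that the bounded term-size hypothesis cannot in general be weakened to finiteness of every world's model.

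## 1 Introduction

Probabilistic logic programs describe uncertain domains by attaching random choices to clauses. In the distribution semantics (Sato 1995), each way of resolving the choices gives a normal program, called a world. The probability of a query is the measure of the worlds where it holds. LPADs (Vennekens et al. 2004) are a convenient general syntax for this semantics.

Function symbols make the number of choices infinite. The elementary construction of the measure (Poole 2000) then applies to queries that have a finite covering set of finite explanations. Riguzzi and Swift (2013, Theorem 2) identified a sufficient condition for this. The program should be *sound*, meaning that each world has a total well-founded model. It should also be *bounded term-size*, meaning that within each world the substitutions that produce true atoms have bounded size.

The difficulty is that the hypothesis concerns one world at a time, while the conclusion concerns all worlds together. The original argument seeks a size bound common to all worlds, by analyzing how recursions expand terms and how they stop. It does so for definite programs and then indicates an induction on strata for negation.

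The proof given here works near a single world, with model $M$. We freeze the choices that derive $M$ and the choices that could add a new atom to $M$ in one step. These are finitely many, and once they are frozen the remaining choices cannot change the model. Since the space of all selections is compact, finitely many such frozen sets account for every world.

Section 2 fixes notation for the distribution semantics. Section 3 recalls dynamic stratification and states the results, with the idea of the proof. Section 4 compares them with earlier work, and Section 5 concludes. The complete proofs are in Appendices A and B.

## 2 The Distribution Semantics with Function Symbols

We work in a language with finitely many symbols and Herbrand base $\mathcal H$. An LPAD $T$ is a finite set of clauses

$$H_1:\alpha_1\vee\dots\vee H_n:\alpha_n\leftarrow L_1,\dots,L_m,$$

where the $H_i$ are atoms, called *head atoms*, the $L_j$ are literals, and the $\alpha_i$ are probabilities with sum at most 1. Any remaining probability goes to a further alternative, *null*. A clause is *safe* if each of its variables occurs in a positive body literal. Safety is not assumed.

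An *instance* $c$ is a clause of $T$ together with a ground substitution for its variables, and $ground(T)$ is the set of all instances. We write $pos(c)$ and $neg(c)$ for the atoms that occur positively and negatively in $body(c)$, and likewise for ground normal clauses. The body is *true in* a set of atoms $M$ if $pos(c)\subseteq M$ and $neg(c)\cap M=\emptyset$.

To treat programs and queries together, let $G$ be any subset of $ground(T)$. The notions for $T$ itself are those for $G=ground(T)$.

A *composite choice* picks one alternative for each of some instances in $G$. A *selection* $\sigma$ picks an alternative $\sigma(c)$ for every $c\in G$, and its *world* is the ground normal program

$$w_\sigma=\{\sigma(c)\leftarrow body(c)\mid c\in G,\ \sigma(c)\neq null\}.$$

(One may instead keep the clauses with head *null*. Since *null* occurs in no body, this affects no other atom and can only strengthen the hypotheses below.)

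We call $G$ *sound* if all its worlds have total well-founded models (Van Gelder et al. 1991). We then write $M_\sigma$ for the set of true atoms of $w_\sigma$ and call it the model of $w_\sigma$.

A composite choice $\kappa$ is an *explanation* for a ground atom $A$ if $A\in M_\sigma$ for every selection $\sigma$ that extends $\kappa$. A set of explanations is *covering* if every $\sigma$ with $A\in M_\sigma$ extends one of them.

## 3 Dynamic Stratification and Bounded Term-Size

Przymusinski (1989) builds the well-founded model of a ground normal program $P$ in stages. At stage $\alpha$, let $Tr_\alpha$ be the set of atoms already true and $U_\alpha$ the set of atoms not yet false. Initially $Tr_0=\emptyset$ and $U_0=\mathcal H$. Stage $\alpha$ has two monotonic operators:

- $True_\alpha(Y)$ consists of the heads outside $Tr_\alpha$ of clauses $r$ with $pos(r)\subseteq Tr_\alpha\cup Y$ and $neg(r)\cap U_\alpha=\emptyset$.
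- $False_\alpha(Y)$ consists of the atoms of $U_\alpha$ that head no clause $r$ with $pos(r)\subseteq U_\alpha\setminus Y$ and $neg(r)\cap Tr_\alpha=\emptyset$.

To pass to stage $\alpha+1$, add the least fixed point of $True_\alpha$ to $Tr_\alpha$, and remove the greatest fixed point of $False_\alpha$ from $U_\alpha$. At limit stages, take the union of the earlier sets $Tr_\beta$ and the intersection of the earlier sets $U_\beta$. The well-founded model is total, with true atoms $M$, exactly when both sequences end at $M$.

A closed form is convenient. Let $\Gamma_P(X)$ be the set of atoms derivable from the clauses $r\in P$ with $neg(r)\cap X=\emptyset$, ignoring their negative literals (Gelfond and Lifschitz 1988). Then

$$Tr_\alpha=\bigcup_{\beta<\alpha}\Gamma_P(U_\beta),\qquad U_\alpha=\bigcap_{\beta<\alpha}\Gamma_P(Tr_\beta),\tag{1}$$

where the empty intersection is $\mathcal H$.

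Only the successor step of (1) needs checking. By definition, $Tr_{\alpha+1}$ is obtained by running the derivation of $\Gamma_P(U_\alpha)$ starting from $Tr_\alpha$. Taking complements, $U_{\alpha+1}$ is obtained by running the derivation of $\Gamma_P(Tr_\alpha)$ inside $U_\alpha$. Since $\Gamma_P$ reverses inclusions, (1) at $\alpha$ gives $Tr_\alpha\subseteq\Gamma_P(U_\alpha)$ and $\Gamma_P(Tr_\alpha)\subseteq U_\alpha$. Hence $Tr_{\alpha+1}=\Gamma_P(U_\alpha)$ and $U_{\alpha+1}=\Gamma_P(Tr_\alpha)$, which gives (1) at $\alpha+1$.

In particular, a total well-founded model satisfies $M=\Gamma_P(M)$, so $M$ satisfies every clause of $P$.

**Definition 1 (Bounded Term-Size; Riguzzi and Swift 2013, Definition 4).** A ground clause $r$ with head $h$ is *used at stage* $\alpha$ if it produces $h$ in some application of $True_\alpha$ during the construction, that is, if

$$h\notin Tr_\alpha,\qquad pos(r)\subseteq Tr_{\alpha+1},\qquad neg(r)\cap U_\alpha=\emptyset .$$

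A world is *bounded term-size* if one integer bounds the sizes of the grounding substitutions of all the clauses it uses. The set $G$ is bounded term-size if each of its worlds is. The bound may depend on the world.

As the language is finite, *a bounded term-size world uses only finitely many clauses*. This is all we need from the definition. It implies that the world's model is finite. Note also that the body of a used clause is true in that model.

### 3.1 Well-Definedness for Programs

**Theorem 1.** *Let $T$ be an LPAD and let $G\subseteq ground(T)$ be sound and bounded term-size. Then every ground atom has a finite covering set of finite explanations in $G$.*

The case $G=ground(T)$ is Theorem 2 of Riguzzi and Swift (2013). Appendix A gives the proof, whose idea is as follows.

Given a world with model $M$, call an instance *critical* if its body is true in $M$ and one of its head atoms lies outside $M$. Suppose that another world keeps the choices that derive $M$ but has a different model. It must then derive a first atom outside $M$, and it can only do so through a different choice at a critical instance. So it is enough to freeze the critical instances as well.

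**Example 1.** Take the program

$$p(0).\qquad stop(f(f(0))).\qquad p(f(X)):0.5\leftarrow p(X),\neg stop(X).$$

Consider a world that selects the head atom for $X=0$ and *null* for $X=f(0)$. Its model is $\{p(0),\,p(f(0)),\,stop(f(f(0)))\}$. This model is derived by the two facts and the instance $X=0$, and the only critical instance is $X=f(0)$. All worlds that agree on these four instances have the same model.

A safe clause has only finitely many instances with $pos(c)\subseteq M$, so for safe programs the critical instances are obviously finite in number. Unsafe clauses need an argument, and the next example shows that it must use more than finiteness of the models.

**Example 2.** Take the program

$$p(0).\qquad q:0.5\leftarrow\neg p(f(X)).$$

It is sound, and each world has model $\{p(0)\}$ or $\{p(0),q\}$. Every explanation for $q$ selects $q$ at some instance. A finite set of finite explanations mentions only finitely many instances, so it misses the world that selects $q$ at just one unmentioned instance. Thus $q$ has no finite covering set of finite explanations.

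Theorem 1 does not apply, because the world that always selects $q$ uses infinitely many clauses at stage 1. If the fact $q$ is added, then $q\in Tr_1$ and none of those clauses is used. The program is then bounded term-size, although infinitely many instances still have true bodies.

### 3.2 Well-Definedness for Queries

The *atomic search space* of an atomic query $Q$ is the least set $S$ that contains the ground instances of $Q$ and is closed in the following sense: if an instance has a head atom in $S$, then all its head and body atoms are in $S$. Let $T_Q$ be the set of instances with a head atom in $S$. Following Riguzzi and Swift (2013), $Q$ is a *bounded term-size query* if $T_Q$ is bounded term-size.

**Corollary 1.** *Let $T$ be a sound LPAD and $Q$ a bounded term-size query to $T$. Then every ground instance of $Q$ has a finite covering set of finite explanations in $T$.*

## 4 Related Work

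The closest work is Appendix A of Riguzzi and Swift (2013), which contains the only earlier argument for the theorem known to us. We take from it the idea of changing infinitely many choices of a world in order to contradict the bounded term-size property. This idea appears in Lemma 2. We do not need its analysis of expanding and stopping generators, its common size bound, or its induction on strata.

We also do not use Theorem 1 of that paper, which equates bounded term-size with having a finite model. The equivalence holds for safe programs. With Definition 1, however, Example 2 has a world with a finite model that is not bounded term-size. The same example shows that finite models cannot be adopted as the definition instead, since the well-definedness theorem would then fail.

Riguzzi (2016) later extended the distribution semantics to queries without a finite covering set of finite explanations. That work assigns probabilities more widely, but does not yield the finiteness proved here. Marek and Remmel (2009) relate finiteness of the set of minimal proof supports to a continuity property of $\Gamma_P$ for a fixed normal program. Their Example 3.2 is a non-probabilistic counterpart of our Example 2. Gerlach et al. (2024) show that a program whose answer sets are all finite may still have infinitely many of them. Our compactness argument avoids this behavior because, by soundness, every selection has exactly one model.

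The tools of the proof are standard. Equation (1) is a form of the alternating fixpoint of Van Gelder (1989). Certifying a model by the rules that generate it goes back to the generating defaults of Reiter (1980). The passage to a subsequence in Lemma 2 is an elementary version of the $\Delta$-system argument (Erdős and Rado 1960).

## 5 Conclusion

In a sound bounded term-size LPAD, the well-founded model is a locally constant function of the selection. The well-definedness theorem follows by compactness, for programs and for queries. The proof also shows that there are only finitely many models, and that a single finite family of finite composite choices supplies covering explanations for all atoms at once.

## Appendix A Proof of the Well-Definedness Theorem (Section 3.1)

Let $G$ be sound and bounded term-size, and write $\Gamma_\tau$ for $\Gamma_{w_\tau}$. In each world, true atoms are produced in order of stage and, within stage $\alpha$, in order of the iteration of $True_\alpha$.

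Fix a selection $\sigma$ and put $M=M_\sigma$. For each atom of $M$, pick one instance whose clause in $w_\sigma$ first produces that atom. These instances form a finite set $D$. Recall that an instance in $G$ is *critical* if its body is true in $M$ and it has a head atom outside $M$.

**Lemma 1.** *Let $\tau$ be a selection that agrees with $\sigma$ on $D$.*

*(a) $M\subseteq\Gamma_\tau(X)$ for every $X\subseteq M$.*

*(b) If $M_\tau\ne M$, there is a critical instance $c$ with $\tau(c)\neq\sigma(c)$ whose clause is used in $w_\tau$ at a stage $\alpha$ with $Tr_\alpha\subseteq M$.*

*Proof.* (a) The clauses given by $D$ belong to $w_\tau$, and their negated atoms lie outside $M$, hence outside $X$. Applied in order of production, they derive all of $M$.

(b) If $M_\tau\subseteq M$, then (a) gives $M\subseteq\Gamma_\tau(M_\tau)=M_\tau$, so the two models are equal. Hence $w_\tau$ produces an atom outside $M$. Take an earliest such atom, first produced by the instance $c$ at stage $\alpha$ of $w_\tau$.

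All earlier atoms lie in $M$, so $pos(c)\subseteq M$ and $Tr_\alpha\subseteq M$. By (1) and (a) we have $M\subseteq U_\alpha$, and therefore $neg(c)\cap M=\emptyset$. Thus $body(c)$ is true in $M$ while $\tau(c)\notin M$, so $c$ is critical. Finally, $\tau(c)\ne\sigma(c)$ because $M$ satisfies $w_\sigma$. ∎

The next lemma is immediate for safe programs, as noted in Section 3.1.

**Lemma 2.** *Only finitely many instances are critical.*

*Proof.* Suppose not. Since $T$ and $D$ are finite, some clause $C$ of $T$ has distinct critical instances $c_0,c_1,\dots$ outside $D$.

Every infinite sequence has a constant or an injective subsequence. So we may assume that each atom of $C$ is either *fixed* (the same in all $c_n$) or *varying* (different in any two $c_n$). Some atom varies, since the $c_n$ are distinct. No positive body atom varies, since $M$ is finite.

Choose a head atom $h_n\notin M$ of each $c_n$ as follows. If some head atom varies, let $h_n$ be its value in $c_n$, discard the finitely many $n$ with $h_n\in M$, and renumber. Otherwise let all $h_n$ equal one fixed head atom $h\notin M$.

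For an infinite set $N\subseteq\mathbb N$, let $\tau_N$ be $\sigma$ changed to select $h_n$ at $c_n$ for each $n\in N$. It agrees with $\sigma$ on $D$, and $M$ does not satisfy its world. Lemma 1(b) therefore gives:

> $(*)$ For some $k\in N$, the world of $\tau_N$ uses $h_k\leftarrow body(c_k)$ at a stage $\alpha$ with $Tr_\alpha\subseteq M$.

*Case 1: the $h_n$ are distinct.* Take $N=\mathbb N$ and let $M'$ be the finite model of the world of $\tau_N$. By $(*)$, the fixed body literals are true in $M'$. Each varying body literal is negative, so it is true in $M'$ for all but finitely many $n$. Hence $M'$ contains infinitely many $h_n$, a contradiction.

*Case 2: all head atoms are fixed.* Let $P$ be $w_\sigma$ with the fact $h$ added. For every infinite $N$ and every $X\subseteq M$,

$$\Gamma_{\tau_N}(X)=\Gamma_P(X).$$

Indeed, both sides contain $M$ by Lemma 1(a). Both contain $h$, the left side because the bodies of the $c_n$ are true in $M$. The two programs differ only in clauses with heads in $M\cup\{h\}$, so they derive the same atoms.

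Let $\mathcal U$ be the family of all intersections of sets $\Gamma_P(X)$ with $X\subseteq M$, including $\mathcal H$. This family is finite and does not depend on $N$. By (1), it contains the set $U_\alpha$ of the stage in $(*)$.

By the pigeonhole principle, choose an infinite $N$ such that

$$\{U\in\mathcal U\mid neg(c_n)\cap U=\emptyset\}$$

is the same for all $n\in N$, and apply $(*)$ to this $N$. The clauses $h\leftarrow body(c_n)$ with $n\in N$ have the same head and the same positive body as the clause in $(*)$. By the choice of $N$, their negated atoms also avoid $U_\alpha$. So all of them are used at stage $\alpha$. They are infinitely many because a negated atom varies, and this contradicts bounded term-size. ∎

**Theorem 1.** *Let $T$ be an LPAD and let $G\subseteq ground(T)$ be sound and bounded term-size. Then every ground atom has a finite covering set of finite explanations in $G$.*

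*Proof.* For each selection $\sigma$, let $\kappa_\sigma$ be the restriction of $\sigma$ to its set $D$ and its critical instances. By Lemma 2, $\kappa_\sigma$ is finite. By Lemma 1(b), every selection that extends $\kappa_\sigma$ has model $M_\sigma$.

The selections form a countable product of finite sets, which is compact in the product topology. The extensions of $\kappa_\sigma$ form an open set containing $\sigma$. Hence there are $\sigma_1,\dots,\sigma_s$ such that every selection extends some $\kappa_{\sigma_i}$.

For a ground atom $A$, put

$$K_A=\{\kappa_{\sigma_i}\mid 1\le i\le s,\ A\in M_{\sigma_i}\}.$$

Each member of $K_A$ is a finite explanation for $A$. If $A\in M_\tau$, choose $i$ such that $\tau$ extends $\kappa_{\sigma_i}$. Then $M_{\sigma_i}=M_\tau$, so $\kappa_{\sigma_i}\in K_A$. Thus $K_A$ is covering. ∎

## Appendix B Proof of the Corollary for Queries (Section 3.2)

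**Corollary 1.** *Let $T$ be a sound LPAD and $Q$ a bounded term-size query to $T$. Then every ground instance of $Q$ has a finite covering set of finite explanations in $T$.*

*Proof.* Let $S$ be the atomic search space of $Q$, let $\sigma$ be a selection for $T$, and let $\sigma'$ be its restriction to $T_Q$. The world $w_{\sigma'}$ consists of the clauses of $w_\sigma$ with head in $S$, and all their body atoms lie in $S$. Hence

$$\Gamma_\sigma(X)\cap S=\Gamma_{\sigma'}(X')\qquad\text{whenever } X\cap S=X'\cap S.$$

By (1) and induction, the stages of the two worlds agree on $S$. Atoms outside $S$ are false in $w_{\sigma'}$. So $w_{\sigma'}$ has a total well-founded model, namely $M_\sigma\cap S$.

Every selection for $T_Q$ is such a restriction, so $T_Q$ is sound and Theorem 1 applies to $G=T_Q$. A ground instance of $Q$ lies in $S$, and so is true in $w_\sigma$ exactly when it is true in $w_{\sigma'}$. Its finite covering set of finite explanations in $T_Q$ is therefore also one in $T$. ∎
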